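\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Bands for the mean excess function]{Consistency bands for the mean excess function: a correction and a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo, Ba, Deme and Seck stated uniform bands of width $O(n^{-1/2})$ for the mean excess function, with a proof based on Talagrand's inequality and entropy bounds. As printed, their theorem is false: the width has to depend on the confidence level and on the variance. We change one constant and prove the resulting theorem in about a page, from a conditional expectation identity, Doob's first-crossing argument and the one-dimensional central limit theorem. No regularity of the distribution is needed, and the new constant has the optimal order.

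\medskip
\noindent\textbf{Keywords}: Mean excess function, Mean residual life, Consistency bands, Martingales, Doob's inequality.
\end{abstract}
\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent real random variables on $(\Omega,\mathcal A,\Prob)$ with common distribution function $F$, mean $\mu$ and variance $\sigma^2$. Our only standing assumption is $0<\sigma^2<\infty$. Write $\bar F=1-F$ and $x_F=\sup\{x:F(x)<1\}$. For $u<x_F$, the mean excess function is
\[
e(u)=m(u)-u,\qquad\text{where}\quad m(u)=\E(X\mid X>u).
\]
Its plug-in estimator is
\[
e_n(u)=\frac1{N_n(u)}\sum_{i=1}^n(X_i-u)\I_{[X_i>u]},\qquad\text{where}\quad N_n(u)=\sum_{i=1}^n\I_{[X_i>u]},
\]
with $e_n(u)=0$ if $N_n(u)=0$. We shall work with the weighted error
\begin{equation}\label{S}
S_n(u)=N_n(u)\big(e_n(u)-e(u)\big)=\sum_{i=1}^n\big(X_i-m(u)\big)\I_{[X_i>u]}
\end{equation}
and the standardized sum
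\[
Z_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n(X_i-\mu).
\]
The letter $Z$ denotes a standard normal variable.

The graph of $e_n$ is a usual tool for choosing a tail model, and reading it calls for error bounds that are uniform in $u$. Yang \cite{yang} proved uniform consistency and weak convergence on compact intervals. Hall and Wellner \cite{HW} treated expanding intervals and obtained asymptotically exact confidence bands. Cs\"org\H o and Zitikis \cite{CZ} reached the whole half-line by means of weights.

The main result of Lo, Ba, Deme and Seck \cite[Theorem 3]{LBDS} concerns an interval $I=[u_0,u_1]$ with $u_0<u_1<x_F$. It assumes a finite second moment and a continuous $F$ such that $F(v)-F(v-\delta)=o(\sqrt\delta)$ uniformly on $I$. It asserts that, for each $\varepsilon>0$ and all large $n$,
\begin{equation}\label{band}
\Prob\Big(e_n(u)-\frac{E_n}{\sqrt n}<e(u)<e_n(u)+\frac{E_n}{\sqrt n}\ \text{ for all }u\in I\Big)\ge1-\varepsilon,
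\end{equation}
where
\begin{equation}\label{En}
E_n=\frac1{\bar F(u_1)-D_1/\sqrt n}\Big(D_2+\frac{D_1\,\E|X|}{\bar F(u_1)}\Big).
\end{equation}
The constants given there are
\begin{equation}\label{old}
D_1=2AA_1\sqrt{\log2}+A_1,\qquad D_2=AA_1M_1\sqrt{\log M_1}+A_1,
\end{equation}
with $M_1=\max(2,|u_0|,|u_1|)$ and with $A,A_1$ universal.

\emph{With the constants \eqref{old} the assertion is false, for every $F$ satisfying its hypotheses.} The sequence $E_n$ converges to a finite limit and does not involve $\varepsilon$, whereas $\sqrt n(e_n(u_1)-e(u_1))$ has a nondegenerate normal limit. So the probability in \eqref{band} cannot tend to $1$. We prove instead that \eqref{band} and \eqref{En} hold once the single constant $D_2$ is replaced by
\begin{equation}\label{new}
D_2=3\sigma\Big(1+\sqrt{2\log(1/\varepsilon)}\Big).
\end{equation}
Nothing else is weakened. In fact both regularity conditions on $F$ can be dropped, and $I$ can be enlarged to $(-\infty,u_1]$. We also show that neither the factor $\sigma$ nor the growth $\sqrt{\log(1/\varepsilon)}$ can be avoided.

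The argument in \cite{LBDS} bounds the numerator and the denominator of $e_n$ separately, each through covering numbers, a moment bound of Einmahl and Mason, and Talagrand's inequality. The known route to valid bands goes through a functional limit theorem \cite{yang,HW,CZ} and then the supremum of the Gaussian limit. Both routes take their uniformity in $u$ from empirical process theory. The proof below uses no result of that theory, not even the Glivenko--Cantelli theorem. Its point is that, for each fixed $n$, the process $S_n(u)/(\sigma\sqrt n)$ is exactly $Z_n$ minus a martingale closed by $Z_n$. All thresholds are therefore controlled by one real random variable.

The ingredients are classical. Hall and Wellner \cite[Section 5]{HW}, the closest earlier work, single out the sum \eqref{S} and show that its \emph{Gaussian limit} is a Brownian motion in reversed, transformed time. For one observation, our martingale is, up to a change of time, the extremal martingale of Dubins and Gilat \cite{DG}. It is also familiar in survival analysis; see Ritov and Wellner \cite{RW}. The maximal inequality is Doob's \cite{doob}, and its use with the functions $(x-z)_+$ is a known device; compare \cite{GM}. Our contribution is to apply these facts to \eqref{S} before passing to any limit.

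\textsc{Section} \ref{sec2} proves the maximal inequality. \textsc{Section} \ref{sec3} recalls the normal limit at a fixed threshold, which serves only to refute \eqref{old}. \textsc{Section} \ref{sec4} deduces the bands from \textsc{Section} \ref{sec2} alone. Two applications and a conclusion follow, and the \textsc{appendix} contains the refutation.

A word on measurability. By dominated convergence $m$ is right-continuous on $(-\infty,x_F)$, and hence so is $S_n$. Its supremum may thus be taken over rational $u$. Coverage events will only be compared with explicit measurable events, so their probabilities may be read as either inner or outer ones.

\section{Maximal inequality}\label{sec2}

\begin{theorem}\label{theo1}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and convex. For all $n\ge1$ and $t>0$,
\[
\varphi(t)\,\Prob\Big(\sup_{u<x_F}|S_n(u)|>2t\sigma\sqrt n\Big)\le\E\,\varphi(|Z_n|).
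\]
\end{theorem}

\begin{proof}
For $u<x_F$, let $\mathcal A_u$ be the $\sigma$-field generated by the events $[X_i\le v]$ with $v\le u$ and $i\le n$. These $\sigma$-fields increase with $u$, and
\[
\E(X_i\mid\mathcal A_u)=X_i\,\I_{[X_i\le u]}+m(u)\,\I_{[X_i>u]}.
\]
Indeed, by independence we may condition on the events concerning $X_i$ alone. For the $\sigma$-field they generate, $X_i\I_{[X_i\le u]}$ is measurable and $[X_i>u]$ is an atom. Subtracting from $X_i$ and summing over $i$ gives
\begin{equation}\label{key}
\frac{S_n(u)}{\sigma\sqrt n}=Z_n-\E(Z_n\mid\mathcal A_u).
\end{equation}

The rest is Doob's argument. Fix $v_1<\dots<v_k<x_F$. Put $Y_j=\E(Z_n\mid\mathcal A_{v_j})$ for $j\le k$, and $Y_{k+1}=Z_n$. Let $B_j$ be the event that $j$ is the first index with $|Y_j|>t$. Since $B_j\in\mathcal A_{v_j}$ for $j\le k$, Jensen's inequality gives
\[
\varphi(t)\,\Prob(B_j)\le\E\big[\varphi(|Y_j|)\I_{B_j}\big]\le\E\big[\varphi(|Z_n|)\I_{B_j}\big],
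\]
and this holds trivially for $j=k+1$. The $B_j$ are disjoint, and by \eqref{key} one of them occurs whenever $\max_{j\le k}|S_n(v_j)|>2t\sigma\sqrt n$. Summing over $j$,
\[
\varphi(t)\,\Prob\Big(\max_{j\le k}|S_n(v_j)|>2t\sigma\sqrt n\Big)\le\E\,\varphi(|Z_n|).
\]
Now let $\{v_1,\dots,v_k\}$ increase to the set of all rationals below $x_F$.
\end{proof}

\section{Asymptotic normality at a fixed threshold}\label{sec3}

The next statement is well known \cite{yang,HW}.

\begin{theorem}\label{theo2}
Fix $u<x_F$ and put $\tau(u)=\big(\Var(X\mid X>u)/\bar F(u)\big)^{1/2}$. Then $\sqrt n\,(e_n(u)-e(u))$ converges in law to $\tau(u)Z$. If $F$ is continuous, then $\tau(u)>0$.
\end{theorem}

\begin{proof}
The terms of the sum \eqref{S} are i.i.d.\ and centered, with variance $\bar F(u)\Var(X\mid X>u)$. Also $N_n(u)/n\to\bar F(u)>0$ almost surely. The central limit theorem and Slutsky's lemma give the limit. If $F$ is continuous, the law of $X$ given $X>u$ has no atom, so its variance is positive.
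\end{proof}

\section{Consistency bands}\label{sec4}

Here is the corrected form of \cite[Theorem 3]{LBDS}.

\begin{theorem}\label{theo3}
Let $u_1<x_F$ and $0<\varepsilon<1$. Define $E_n$ by \eqref{En}, with any constant $D_1\ge0$ and with
\[
D_2=3\sigma\Big(1+\sqrt{2\log(1/\varepsilon)}\Big).
\]
Then there is $n_0$ such that, for all $n\ge n_0$,
\[
\Prob\Big(e_n(u)-\frac{E_n}{\sqrt n}<e(u)<e_n(u)+\frac{E_n}{\sqrt n}\ \text{ for all }u\le u_1\Big)>1-\varepsilon .
\]
\end{theorem}

\begin{proof}
Put $p=\bar F(u_1)>0$, $z=\sqrt{2\log(1/\varepsilon)}$ and $t=1+z$. Take $n>D_1^2/p^2$, so that $E_n\ge D_2/p=3t\sigma/p$. Suppose that
\begin{equation}\label{good}
N_n(u_1)>\tfrac23np\qquad\text{and}\qquad\sup_{u<x_F}|S_n(u)|\le2t\sigma\sqrt n .
\end{equation}
For every $u\le u_1$ we have $N_n(u)\ge N_n(u_1)$, and therefore
\[
|e_n(u)-e(u)|=\frac{|S_n(u)|}{N_n(u)}<\frac{3t\sigma}{p\sqrt n}\le\frac{E_n}{\sqrt n}.
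\]

It remains to bound the probability that \eqref{good} fails. By Chebyshev's inequality, the first condition fails with probability at most $9/(np)$. By Theorem \ref{theo1} with $\varphi(x)=(x-z)_+$, for which $\varphi(t)=1$, the second fails with probability at most
\[
\E(|Z_n|-z)_+=\int_z^\infty\Prob(|Z_n|>s)\,ds .
\]
The integrand is at most $s^{-2}$. By the central limit theorem and dominated convergence, the integral tends to
\[
\E(|Z|-z)_+\le\E\big[|Z|\,\I_{[|Z|>z]}\big]=\sqrt{2/\pi}\,\exp(-z^2/2)=\sqrt{2/\pi}\;\varepsilon .
\]
As $\sqrt{2/\pi}<1$, the two failure probabilities add up to less than $\varepsilon$ for large $n$.
\end{proof}

\noindent\textbf{Remark.} One may keep the $D_1$ of \eqref{old}, or take $D_1=0$, which gives the constant $E_n=D_2/\bar F(u_1)$. The proof also has a version with an explicit $n_0$ and no limit theorem. Take $\varphi(x)=x^2$, $t=\sqrt{2/\varepsilon}$ and $D_2=3\sigma\sqrt{2/\varepsilon}$. Then \eqref{good} fails with probability at most $9/(np)+\varepsilon/2$, so the conclusion holds for every
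\[
n>\max\Big(\frac{18}{\varepsilon\bar F(u_1)},\ \frac{D_1^2}{\bar F(u_1)^2}\Big).
\]

The next theorem, proved in the \textsc{appendix}, shows that a correction of this size is forced. For $0<\varepsilon<1$, define $q_\varepsilon>0$ by $\Prob(|Z|>q_\varepsilon)=\varepsilon$.

\begin{theorem}\label{theo4}
Let $F$ be continuous, and let $I=[u_0,u_1]$ with $u_0<u_1<x_F$. Given any non-random sequence $(E_n)$, write $C_n$ for the probability in \eqref{band}.
\begin{enumerate}
\item[(a)] If $C_n\ge1-\varepsilon$ for all large $n$, then $\liminf E_n\ge\tau(u_1)\,q_\varepsilon$.
\item[(b)] $C_n\to1$ if and only if $E_n\to\infty$. In particular, the assertion with the constants \eqref{old} fails for every such $F$ and $I$.
\item[(c)] Let $I=[-1,0]$. For each $\sigma>0$ there is a distribution of variance $\sigma^2$, satisfying the hypotheses of \cite[Theorem 3]{LBDS}, for which \eqref{band} and \eqref{En} can hold for all large $n$ only if $D_1+D_2\ge\sigma q_\varepsilon$.
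\end{enumerate}
\end{theorem}

By (c), letting $A$ and $A_1$ depend on $\varepsilon$ would not save \eqref{old}. Moreover $q_\varepsilon\sim\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$. So, for fixed $D_1$ and $\sigma$, no $D_2$ valid for all distributions of variance $\sigma^2$ improves on \eqref{new} by more than a factor $3+o(1)$.

\section{Applications}\label{sec5}

Write $X_{n,n}=\max_{i\le n}X_i$, so that $X_{n,n}\le x_F$ almost surely.

\subsection{Graphical test}
Theorem \ref{theo1} with $\varphi(x)=x^2$ and $t=\varepsilon^{-1/2}$ gives, for \emph{every} $n\ge1$,
\[
\Prob\Big(|e_n(u)-e(u)|\le\frac{2\sigma\sqrt{n/\varepsilon}}{N_n(u)}\ \text{ for all }u<X_{n,n}\Big)\ge1-\varepsilon .
\]
To test a fully specified model of finite variance, draw this band around $e_n$ using the model's $\sigma$, and reject if the model's mean excess function leaves it. The level is at most $\varepsilon$ at all sample sizes.

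\subsection{Bands computed from the data}
Let $s_n$ be the sample standard deviation. Since $\Prob(3s_n>2\sigma)\to1$, the bound on the second condition in \eqref{good} shows that, for large $n$,
\[
\Prob\Big(|e_n(u)-e(u)|<3\big(1+\sqrt{2\log(1/\varepsilon)}\big)\frac{s_n\sqrt n}{N_n(u)}\ \text{ for all }u<X_{n,n}\Big)>1-\varepsilon .
\]
Both bands have the shape introduced by Hall and Wellner \cite[Corollary 5.2]{HW}. Under their additional hypotheses, their constant is asymptotically exact and smaller than ours: $2.241$ against about $10.3$ in the last band when $\varepsilon=0.05$.

\section{Conclusion}

The band theorem of \cite{LBDS} cannot hold with its printed constants. With $D_2$ given by \eqref{new}, it holds on $(-\infty,u_1]$ for every distribution of finite positive variance. The uniformity in the threshold comes from the identity \eqref{key} and the monotonicity of $N_n$.

\section{Appendix}

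\subsection{Proof of Theorem \ref{theo4}}

(a) By Theorem \ref{theo2}, $\tau(u_1)>0$. If the conclusion fails, then $E_n\le c$ along a subsequence, for some $c$ with $0<c<\tau(u_1)q_\varepsilon$. Along that subsequence,
\[
C_n\le\Prob\big(\sqrt n\,|e_n(u_1)-e(u_1)|\le c\big)\longrightarrow\Prob\big(\tau(u_1)|Z|\le c\big)<1-\varepsilon,
\]
which contradicts the hypothesis.

(b) If $C_n\to1$, then (a) applies to every $\varepsilon$. Since $q_\varepsilon\to\infty$ as $\varepsilon\to0$, we get $E_n\to\infty$. Conversely, if $E_n\to\infty$, then for each $\varepsilon$ the band eventually contains that of Theorem \ref{theo3} with $D_1=0$, so $C_n\to1$. Finally, the sequence defined by \eqref{En} and \eqref{old} is the same for all $\varepsilon$, so the printed assertion says that $C_n\to1$. But that sequence has a finite limit.

(c) Let $X$ be lognormal with mean $1$ and variance $\sigma^2$. Then $F$ is continuous and vanishes on $I=[-1,0]$, so the hypotheses hold. Here $\bar F(0)=\E|X|=1$ and $\tau(0)=\sigma$. Thus \eqref{En} tends to $D_1+D_2$, and (a) gives the claim. \qed

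\subsection{The two gaps in the original argument}
Both occur in \cite[Section 7.2.2]{LBDS}, and they match the two factors in \eqref{new}. First, a number $t_0>0$ is required to satisfy both $\exp(-A_2t_0^2/n_1)\le\varepsilon/8$ and $t_0<\sqrt{n_1}$, where $A_2$ is universal. No such number exists when $\varepsilon\le8\exp(-A_2)$. This is where the dependence on $\varepsilon$ is lost. Second, the functions $x\mapsto x\I_{[x>u]}$, $u\in I$, are treated as bounded by $\max(|u_0|,|u_1|)$, which fails for large $x$. This is where the dependence on the variance is lost.

\end{document}
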